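# CoverPlanner: near-optimal bias–variance tradeoffs for private marginals on large domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix mechanisms such as ResidualPlanner answer marginal queries without bias, but their error grows with the number of cells and becomes infinite on infinite domains. Data-dependent mechanisms avoid this growth at the price of bias. We determine how much error is needed to keep that bias small.

Consider any workload of marginals on at most $k$ attributes each, where $k$ is fixed. There are $n$ records, and we require $(\varepsilon,\delta)$-differential privacy with $\varepsilon\le1$ and $\delta$ at most an inverse polynomial. Allow each table a squared bias $\beta$ between $\tilde O(n/\varepsilon)$ and $c_kn^2$, and assume that each table has at least $n^2/\beta$ cells, possibly infinitely many. Up to polylogarithmic factors, the least achievable bound $v\ge\beta$ on the mean squared error is **$\beta$ times the number of blocks of $(\varepsilon\beta/n)^2$ attributes needed to cover the workload**. The lower bound holds for all private mechanisms. The matching mechanism, CoverPlanner, takes exponential time.

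For squared bias below $c_kn/\varepsilon$, finite domains and small $\delta$, we show that ResidualPlanner is essentially optimal among all mechanisms. For two-way marginals on $d$ binary attributes with $d\le\varepsilon n\le d^{3/2}/\mathrm{polylog}$, the tradeoff in average error follows a different law, which we attain in polynomial time.

## 1 Introduction

A marginal counts the records that have each combination of values on a set of attributes. Statistical agencies publish many such tables, and their users add, average and compare them. Independent noise shrinks under averaging and bias does not. Curators therefore care about the bias of a private release as well as its total error.

Two lines of work treat bias in opposite ways.

*Matrix mechanisms* [2] allow no bias. For marginals, ResidualPlanner [1] finds the best Gaussian matrix mechanism for every workload, and Nikolov and Tang [5] show that other unbiased mechanisms cannot do much better. If the workload has $N$ cells in total, the worst table has squared error about $N/\varepsilon^2$. For sparse tables this can exceed the signal. For infinite domains, which the authors of [1] leave as future work, it gives no guarantee.

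*Data-dependent mechanisms*, such as multiplicative weights and projection [6, 7, 8, 9], do not control bias separately from error. With $d$ attributes they achieve squared error about $\beta^*=n\sqrt d/\varepsilon$ per table, and all of it may be bias.

A curator who wants squared bias well below $\beta^*$ is served by neither approach. Taking a weighted average of the two does not help, because halving the bias in that way already costs a quarter of the unbiased variance. We ask for the least possible error at each level of bias.

For large tables the answer is combinatorial. Let $\operatorname{cov}(b)$ be the least number of sets of at most $b$ attributes such that each workload marginal lies inside one of them. Let $V(\beta)$ be the least error bound $v\ge\beta$ that is compatible with squared bias $\beta$. We prove
$$V(\beta)=\tilde\Theta\Big(\beta\cdot\operatorname{cov}\big(\varepsilon^2\beta^2/n^2\big)\Big).\tag{1}$$

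Our contributions are listed below. In all of them the order $k$ is fixed and $\varepsilon\le1$, and the lower bounds need $\delta$ to be polynomially small.

1. **CoverPlanner.** We achieve the upper bound in (1) for every workload and all domains, once $\beta\ge\tilde O(n/\varepsilon)$. The mechanism arranges a covering in a binary tree and measures one random path. It takes exponential time.

2. **Optimality among all mechanisms.** We prove the lower bound in (1) when, in addition, $\beta\le n^2/8^{k+1}$ and each table has at least $n^2/\beta$ cells. For all $k$-way marginals and $\beta\le\beta^*$, the law becomes $V(\beta)=\tilde\Theta(\beta(\beta^*/\beta)^{2k})$. Thus dividing the squared bias by $F$ multiplies the error by about $F^{2k-1}$. The characterization extends to separate targets for each marginal.

3. **A threshold for matrix mechanisms.** On finite domains, a squared bias below $2^{-k-4}n/\varepsilon$ gains essentially nothing over ResidualPlanner. For constant $\varepsilon$, this threshold has the order of the sampling error.

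4. **Small tables.** For binary attributes we prove a lower bound at every order $k\ge2$. For two-way marginals with $d\le\varepsilon n\le d^{3/2}/\mathrm{polylog}$, we match it in average error with a polynomial-time mechanism. For binary marginals of order three or more, our bounds do not match.

Section 2 fixes notation and Section 3 reviews related work. Section 4 presents CoverPlanner and its optimality. Section 5 treats very small bias, Section 6 treats binary attributes, and Section 7 lists open problems. Longer proofs are in the appendices.

## 2 Preliminaries

A dataset $D$ has $n$ records, and $n$ is public. Each record has $d$ attributes. Attribute $i$ takes $|Att_i|\ge2$ values, finitely or countably many. For an attribute set $A$, the marginal $q_A(D)$ is the vector of counts indexed by the $N_A=\prod_{i\in A}|Att_i|$ cells. A workload $\mathcal W$ consists of $m$ distinct nonempty sets of at most $k$ attributes. We discard unused attributes, so $d\le km$. Unmarked norms are Euclidean.

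**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $n,\ d,\ m$ | numbers of records, attributes and marginals |
| $N_A,\ N$ | number of cells in table $A$, and $\sum_{A\in\mathcal W}N_A$ |
| $\beta,\ v$ | bounds on the squared bias and the error of a table |
| $b(\beta)$ | the block size $(\varepsilon\beta/n)^2$ |
| $\Lambda$ | $\ln(2mn/\delta)$ |
| polylog factor | a quantity $C\Lambda^{C}$, where $C$ depends only on $k$ |
| $\lesssim,\ \approx$ | inequality and equality up to a polylog factor |

### 2.1 Differential Privacy

Two datasets are neighbors if they differ in the value of one record. A mechanism $M$ is $(\varepsilon,\delta)$-DP if $\Pr[M(D)\in S]\le e^\varepsilon\Pr[M(D')\in S]+\delta$ for all neighbors $D,D'$ and all events $S$. We assume $0<\varepsilon\le1$ and $0<\delta\le1/2$.

We use basic and advanced composition, group privacy, and the Gaussian and exponential mechanisms [17]. We also use four facts about zero-concentrated DP (zCDP) [18]:

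- Noise $N(0,\sigma^2I)$ on a query of sensitivity $\Delta$ gives $\Delta^2/(2\sigma^2)$-zCDP.
- $\varepsilon$-DP implies $\varepsilon^2/2$-zCDP.
- zCDP parameters add under adaptive composition.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.

Most of our lower bounds assume
$$\delta\le 1/(8dm^2n^2).\tag{2}$$
Some condition of this kind is necessary. Publishing the true tables scaled by $1/\delta$ with probability $\delta$, and zeros otherwise, is private and unbiased.

### 2.2 Bias, Error and Coverings

**Definition 1.** Let $M$ output a square-summable table $M_A$ for each $A\in\mathcal W$. Its *squared bias* and its *error* on $A$ are
$$\sup_D\|\mathbb E M_A(D)-q_A(D)\|^2\qquad\text{and}\qquad\sup_D\mathbb E\|M_A(D)-q_A(D)\|^2 .$$
A pair $(\beta,v)$ is *achievable* if some $(\varepsilon,\delta)$-DP mechanism has squared bias at most $\beta$ and error at most $v$ on every $A\in\mathcal W$. We set
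$$V(\beta)=\inf\{v\ge\beta:(\beta,v)\text{ is achievable}\}.$$

Error is squared bias plus variance. A bias constraint with $\beta>v$ would be vacuous, which is why we require $v\ge\beta$.

**Definition 2.** For real $b\ge k$, let $\operatorname{cov}_{\mathcal W}(b)$ be the least number of attribute sets (*blocks*) of size at most $b$ such that every $A\in\mathcal W$ is contained in a block. It lies between $1$ and $m$. We omit the subscript when the workload is clear.

**Example 1.** For $k\le b\le d$, the workload of all $k$-way marginals has $\operatorname{cov}(b)=\Theta_k((d/b)^k)$. The chain $\{1,2\},\{2,3\},\dots,\{d-1,d\}$ has $\operatorname{cov}(b)=\Theta(d/b)$.

**Lemma 1.** *If $b\ge k$ and $F\ge1$, then $\operatorname{cov}(b)\le(3kF)^k\operatorname{cov}(Fb)$.*

*Proof.* Cut each block of size at most $Fb$ into parts of size at most $\lfloor b/k\rfloor$. Since $\lfloor b/k\rfloor\ge b/(2k)$, at most $3kF$ parts are needed. Replace the block by all unions of at most $k$ of its parts. ∎

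## 3 Additional Related Work

Lebeda, Nikolov and Tang [3] and He et al. [4] extend the results of [1] to richer workloads. Both remain within unbiased Gaussian mechanisms. Nikolov and Tang [5] exhibit the gap between unbiased and biased mechanisms for marginals, but their lower bounds concern exactly unbiased mechanisms. Fingerprinting lower bounds [10, 11] control total error without a separate constraint on bias.

The closest tradeoff result is that of Kamath et al. [12]. It concerns the mean of a one-dimensional distribution under moment assumptions, where bias comes from clipping. Our records are bounded, and the tradeoff comes from dimension. We know of no earlier characterization of this tradeoff for marginals.

We borrow several ideas.

- Randomized telescoping sums come from simulation [13]. Ghazi et al. [14] apply them to private sparse mean estimation. They telescope over batch sizes and recover the bias of a full-batch projection mechanism. We telescope over attribute sets in order to go below that bias.
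- Placing independent hard instances in separate parts of a dataset is used in [10, 14].
- PriView [15] uses covering designs to choose which tables to measure.
- Our base mechanism combines noisy thresholding [16] with a variant of MWEM [7].
- Lemma 3 is a weighted form of a classical moment argument of Rudin [19], which Blei [20] developed for combinatorial dimension.
- Lemma 4 is a max-information bound in the spirit of [21], stated for a population parameter.
- The mechanism of Section 6 is related to the Johnson–Lindenstrauss mechanism [22].

## 4 CoverPlanner

CoverPlanner selects a covering, measures a few nested attribute sets, and reconstructs every table linearly from those measurements. We describe selection last because it depends on the error calculation.

### 4.1 Base Mechanisms used by CoverPlanner

Each attribute set $T$ has a base mechanism. Its error does not depend on the domain sizes.

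**Lemma 2.** *Let $\varepsilon_0\le1$, $\delta_0\le1/2$ and $\Lambda_0=\ln(2mn/\delta_0)$. For every attribute set $T$ there is an $(\varepsilon_0,\delta_0)$-DP mechanism that outputs a finitely supported table $Y_A$ for each workload set $A\subseteq T$, such that*
$$\mathbb E\|Y_A-q_A(D)\|^2\le C\Lambda_0^{C}\,n\sqrt{|T|}/\varepsilon_0\quad\text{for all }D.$$
*The constant $C$ depends only on $k$.*

The proof is in Appendix A. Smaller sets give smaller error, and hence smaller bias. However, running the base mechanism on every block of a covering would split the privacy budget too many ways. CoverPlanner attains the bias of a small block while running only logarithmically many base mechanisms.

### 4.2 Measurement and Reconstruction

> **Algorithm 1: CoverPlanner**
>
> **Input:** a covering of $\mathcal W$ by $R\le m$ blocks of size at most $b$.
>
> 1. Put the blocks at the leaves of a complete binary tree of height $h=\lceil\log_2R\rceil$, padding with empty blocks. For each node $w$, let $T_w$ be the union of the blocks below it.
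> 2. Assign each $A\in\mathcal W$ to one leaf whose block contains it. Write $a_0,\dots,a_h$ for the path from the root to that leaf.
> 3. Draw a uniformly random root-to-leaf path $w_0,\dots,w_h$.
> 4. For each $j$, run the base mechanism on $T_{w_j}$ with parameters $\big(\frac{\varepsilon}{h+1},\frac{\delta}{h+1}\big)$. Call its output $Y^{w_j}$.
> 5. For each $A\in\mathcal W$, return
> $$M_A=Y_A^{a_0}+\sum_{j=1}^h2^j\,\mathbf 1[w_j=a_j]\,\big(Y_A^{a_j}-Y_A^{a_{j-1}}\big).$$

If $w_j=a_j$, then $w_{j-1}=a_{j-1}$ as well. So Step 5 only uses tables that were measured.

### 4.3 Selecting the Covering

**Theorem 1.** *There is a polylog factor $K$ such that, for every workload, all attribute domains and every $\beta\ge Kn/\varepsilon$,*
$$V(\beta)\lesssim\beta\cdot\operatorname{cov}(b(\beta)).$$

*Proof.* The random path is independent of the data, so Algorithm 1 is $(\varepsilon,\delta)$-DP by basic composition.

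By Lemma 2 there is a polylog factor $K_0\ge1$ such that each run on a set $T$ has error at most $K_0n\sqrt{|T|}/\varepsilon$. Take $K=\sqrt k\,K_0$ and $b=b(\beta)/K_0^2\ge k$. Use a covering with $R=\operatorname{cov}(b)$ blocks. A node at depth $j$ has at most $2^{h-j}b$ attributes, so its error is at most
$$e_j=2^{(h-j)/2}\beta .$$

For the analysis, imagine running the base mechanism at every node, independently of the path. Since $\Pr[w_j=a_j]=2^{-j}$, the expectation telescopes:
$$\mathbb EM_A=\mathbb EY_A^{a_h}.$$
By Jensen's inequality, the squared bias is at most $e_h=\beta$.

The $j$-th summand in Step 5 has second moment at most
$$2^j\big(\sqrt{e_j}+\sqrt{e_{j-1}}\big)^2\le4\sqrt2\cdot2^h\,2^{-(h-j)/2}\beta .$$
The root term $Y_A^{a_0}-q_A(D)$ satisfies the same bound with $j=0$. Minkowski's inequality gives
$$\big(\mathbb E\|M_A-q_A(D)\|^2\big)^{1/2}\le2^{5/4}\sqrt{2^h\beta}\,\sum_{i\ge0}2^{-i/4}\le15\sqrt{2^h\beta}.$$
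So the error is at most $450R\beta$. Finally, $R\lesssim\operatorname{cov}(b(\beta))$ by Lemma 1. ∎

The intermediate levels are what make this bound tight. Correcting the root directly from one random leaf would give the same bias, but only an error bound of order $R^{3/2}\beta$.

### 4.4 Optimality

**Theorem 2.** *Assume (2), and let $\sqrt k\,n/\varepsilon\le\beta\le n^2/8^{k+1}$. If $N_A\ge n^2/\beta$ for every $A\in\mathcal W$, then*
$$V(\beta)\gtrsim\beta\cdot\operatorname{cov}(b(\beta)).$$

Theorems 1 and 2 together give (1). The size condition holds throughout the range when each table has at least $\varepsilon n$ cells. One large attribute per table, such as a fine geography, is enough.

The proof is in Appendix B, and its outline is as follows. We split the records into groups of size $t\approx\beta/n$, each clustered around a hidden center. Privacy allows the output to carry about $(\varepsilon t)^2\approx b(\beta)$ bits about one center. A moment inequality shows that, for estimating the workload, no use of $b$ bits is much better than revealing $O(b)$ attributes. On the other hand, a mechanism with small bias and error $v$ must learn about a $\beta/v$ fraction of the signal in every marginal. These two facts force a covering with about $v/\beta$ blocks.

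**Corollary 1.** *For the workload of all $k$-way marginals, under the assumptions of Theorems 1 and 2, and for $\beta\le\beta^*=n\sqrt d/\varepsilon$,*
$$V(\beta)\approx\beta\,(\beta^*/\beta)^{2k}.$$

*Proof.* Let $k\le b\le d$. Lemma 1 and $\operatorname{cov}(d)=1$ give $\operatorname{cov}(b)\le(3kd/b)^k$. Counting gives $\operatorname{cov}(b)\ge\binom dk/\binom{\lfloor b\rfloor}k\ge(d/b)^k$. Now use $d/b(\beta)=(\beta^*/\beta)^2$. ∎

**Remark.** Suppose that $r$ sites run the same mechanism independently and an analyst averages their tables. If the mechanism has squared bias $\beta$ and error $v$, the worst-case error of the average lies between $\max(\beta,v/r)$ and $\beta+v/r$. Within the range of Corollary 1, the best choice is $\beta\approx\beta^*r^{-1/(2k)}$. So pooling helps, but much more slowly than the rate $1/r$ of unbiased releases.

### 4.5 Separate Targets for Each Marginal

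A curator may care more about some marginals than others. Given targets $\beta_A\le v_A$, define
$$\mathcal W(\beta,v)=\{A:\beta_A\le\beta,\ v_A\le v\},\qquad \Gamma=\max_{\beta\in\{\beta_A\}}\ \max_{v\ge\beta}\ \frac\beta v\operatorname{cov}_{\mathcal W(\beta,v)}(b(\beta)).$$
Here the empty workload has covering number $0$.

**Theorem 3.** *There is a polylog factor $K$ for which the following holds. Suppose that $Kn/\varepsilon\le\beta_A\le n^2/8^{k+1}$ for all $A$.*

1. *Some $(\varepsilon,\delta)$-DP mechanism has squared bias at most $\beta_A$ and error $\lesssim(1+\Gamma)v_A$ on every $A$.*
2. *Assume (2) and $N_A\ge n^2/\beta_A$ for all $A$. If an $(\varepsilon,\delta)$-DP mechanism meets all the targets, then $\Gamma\lesssim1$.*

*Proof.* For part 2, apply Theorem 2 to each nonempty workload $\mathcal W(\beta,v)$.

For part 1, group the marginals by the dyadic intervals that contain $\beta_A$ and $v_A/\beta_A$. Treat all ratios of at least $m$ as one interval. There are $O(\Lambda^2)$ classes, and we divide the privacy budget equally among them.

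Let $\beta$ and $v$ be the largest targets in a class $\mathcal C$. Run CoverPlanner on $\mathcal C$ with bias target $\beta/2$, which is at most every $\beta_A$ in the class. By Theorem 1 and Lemma 1, the error is $\lesssim\beta\operatorname{cov}_{\mathcal C}(b(\beta))$. If the ratios in the class are at least $m$, this quantity is at most $\beta m\le2v_A$. Otherwise, $\mathcal C\subseteq\mathcal W(\beta,v)$ shows that it is at most $\Gamma v\le4\Gamma v_A$. ∎

### 4.6 Computational Complexity

The base mechanism on $T$ stores a distribution on at most $(n+1)^{|T|}$ points. CoverPlanner therefore takes time exponential in $d$, even when the covering is given. It settles what accuracy is possible, but it does not have the scalability of ResidualPlanner. Its tables also need not be nonnegative or mutually consistent.

## 5 Very Small Bias and the Optimality of ResidualPlanner

Theorem 1 stops at a squared bias of order $n/\varepsilon$. Below that level, the number of cells necessarily returns.

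**Theorem 4.** *Let all domains be finite, $\varepsilon n\ge1$ and $\delta\le\varepsilon/N$. Suppose that an $(\varepsilon,\delta)$-DP mechanism has squared bias at most $2^{-k-4}n/\varepsilon$ and error $v_A$ on each $A\in\mathcal W$. Then*
$$\sum_{A\in\mathcal W}\frac{N_A}{v_A+\varepsilon^{-2}}\le768\cdot4^k\varepsilon^2 .$$

The proof, in Appendix C, is a fingerprinting argument in the residual subspaces of [1].

The left side is the privacy cost, as defined in [1], of adding independent Gaussian noise with variance $(v_A+\varepsilon^{-2})/N_A$ to each cell of each table $A$. ResidualPlanner minimizes privacy cost over Gaussian linear mechanisms subject to such variance targets [1, Theorem 2]. It therefore attains the errors $v_A+\varepsilon^{-2}$ with no bias, at privacy cost $O_k(\varepsilon^2)$. Multiplying its variances by $O_k(\log(1/\delta))$ makes it $(\varepsilon,\delta)$-DP.

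For very large tables, Theorems 1 and 4 exhibit a jump. A polylog factor above $n/\varepsilon$, the error is $\lesssim mn/\varepsilon$ whatever the domains. A constant factor below $n/\varepsilon$, it has order at least $N/\varepsilon^2$, provided $\delta\le\varepsilon/N$.

## 6 From Large Tables to Binary Attributes

In this section all attributes take values in $\{\pm1\}$, and $\mathcal W$ consists of all $k$-way marginals. We average squared bias and error over the $m$ tables before taking the supremum over datasets. Let $\bar V(\beta)\le V(\beta)$ be the resulting tradeoff function.

The proof of Theorem 2 uses spare attribute values to label the groups. With binary attributes, labels have to occupy attributes, and this lowers the exponent.

**Theorem 5.** *Let $1\le j<k$, $d\ge2k$ and $C_k=32(32k)^k$, and assume (2). If $\max(n/\varepsilon,\ n^2/d^j)\le\beta\le n^2/C_k$, then*
$$\bar V(\beta)\gtrsim\beta\,(\beta^*/\beta)^{2(k-j)}.$$

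For $k=2$ the lower exponent is the true one.

**Theorem 6.** *Let $k=2$ and assume (2). There is a polylog factor $K$ such that, if $d\le\varepsilon n\le d^{3/2}/K$ and $0<\beta\le n^2/C_2$, then*
$$\bar V(\beta)\approx\beta+\min\Big\{\frac{d^2}{\varepsilon^2},\ \frac{dn^2}{\varepsilon^2\beta}\Big\}.$$
*A polynomial-time mechanism attains the upper bound.*

The mechanism releases a noisy random sketch of a regularized square root of the second-moment matrix. Both proofs are in Appendix D.

## 7 Conclusion and Future Work

For bounded-order marginals with large tables, the cost of reducing bias is a covering number of the workload, up to polylogarithmic factors. This law holds until the squared bias approaches $n/\varepsilon$. Below that level, matrix mechanisms are essentially optimal.

Three questions remain open. The first is the correct exponent for small tables of order at least three, where Theorems 1 and 5 leave a gap. The second is which workloads admit the tradeoff (1) in polynomial time. The third is how the error behaves inside the polylogarithmic window above $n/\varepsilon$.

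## A The Base Mechanism (Proof of Lemma 2)

If $\varepsilon_0n\sqrt{|T|}<1$, output zeros. The error is then at most $n^2\le n\sqrt{|T|}/\varepsilon_0$. Otherwise, run two stages, each with half of the privacy budget.

**Stage 1: finding frequent values.** Set $\varepsilon_1=\varepsilon_0/(C\sqrt{|T|\Lambda_0})$ and $\delta_1=\delta_0/(4|T|)$. For each attribute in $T$, add Laplace noise of scale $2/\varepsilon_1$ to the count of every value that occurs. Keep the values whose noisy count exceeds $\tau=1+(2/\varepsilon_1)\ln(2/\delta_1)$. This is $(\varepsilon_1,\delta_1)$-DP for one attribute [16]. By advanced composition, it is $(\varepsilon_0/2,\delta_0/2)$-DP overall.

Call a cell *lost* if one of its values is not kept. A cell with count $c\ge2\tau$ is lost with probability at most $ke^{-\varepsilon_1c/4}$. Hence $c\Pr[\text{lost}]\le2\tau+4k/\varepsilon_1$ for every cell. The counts in a table sum to $n$, so
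$$\mathbb E\sum_{\text{lost cells}}c^2\le n(2\tau+4k/\varepsilon_1).\tag{3}$$

**Stage 2: multiplicative weights.** Replace every value that was not kept by a symbol $\perp$. The records now lie in a universe $U$ with $\ln|U|\le|T|\ln(n+1)$, and each table has at most $(n+1)^k$ cells. Let $x$ be their empirical distribution, and extend $q_A$ linearly to distributions. Set
$$J=\lceil\varepsilon_0n\sqrt{|T|}\rceil,\qquad\rho=\frac{\varepsilon_0^2}{C\Lambda_0},\qquad\sigma^2=\frac{5J}{\rho n^2}.$$
Start from the uniform distribution $p_1$. In round $r=1,\dots,J$, write $e_{r,A}=q_A(p_r)-q_A(x)$ and do the following.

1. Choose a workload set $A_r\subseteq T$ with probability proportional to $\exp(\|e_{r,A_r}\|/\sigma)$.
2. Measure $g=e_{r,A_r}+\xi$, where $\xi\sim N(0,\sigma^2I)$.
3. Update $p_{r+1}(u)\propto p_r(u)\exp(-g(u_{A_r})/2)$.

Each $e_{r,A}$ has sensitivity $\sqrt2/n$. In zCDP, the choice costs $4/(n\sigma)^2$ and the measurement costs $1/(n\sigma)^2$. The stage is therefore $\rho$-zCDP, and hence $(\varepsilon_0/2,\delta_0/2)$-DP.

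Let $\Phi_r=\mathrm{KL}(x\|p_r)$, so that $\Phi_1\le\ln|U|$ and $\Phi_r\ge0$. Hoeffding's lemma gives
$$\Phi_{r+1}-\Phi_r\le-\tfrac12\langle g,e_{r,A_r}\rangle+\tfrac18\|g\|_\infty^2 .$$
We have $\|g\|_\infty^2\le2\|e_{r,A_r}\|^2+2\|\xi\|_\infty^2$ and $\mathbb E\|\xi\|_\infty^2=O_k(\sigma^2\Lambda_0)$. Taking expectations and summing over $r$ yields
$$\frac1J\sum_r\mathbb E\|e_{r,A_r}\|^2\le\frac{4\ln|U|}J+O_k(\sigma^2\Lambda_0).$$

The gap $\max_A\|e_{r,A}\|-\|e_{r,A_r}\|$ exceeds $\sigma(\ln m+y)$ with probability at most $e^{-y}$. Its second moment is thus $O(\sigma^2\Lambda_0^2)$. By convexity, the average $\bar p=\frac1J\sum_rp_r$ satisfies
$$\mathbb E\max_A\|q_A(\bar p)-q_A(x)\|^2\le\frac{8\ln|U|}J+O_k(\sigma^2\Lambda_0^2)=O_k\Big(\frac{\Lambda_0^3\sqrt{|T|}}{\varepsilon_0n}\Big).\tag{4}$$

Output $n\,q_A(\bar p)$ on the cells whose values were all kept, and zero elsewhere. The error is at most (3) plus $n^2$ times (4). ∎

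## B Optimality Proof of CoverPlanner

For $x\in\{\pm1\}^d$ write $\chi_A(x)=\prod_{i\in A}x_i$. For weights $y_A\ge0$ on $\mathcal W$, let
$$\Psi_y(b)=\max_{|T|\le b}\ \sum_{A\in\mathcal W,\ A\subseteq T}y_A .$$
This is the largest weight that one block can cover.

### B.1 A Moment Inequality

**Lemma 3.** *For every integer $p\ge1$ and all real coefficients $a_A$, under the uniform measure on $\{\pm1\}^d$,*
$$\Big\|\sum_{A\in\mathcal W}a_A\sqrt{y_A}\,\chi_A\Big\|_{L^{2p}}^2\le3^k\,\Psi_y(kp)\sum_Aa_A^2 .$$

*Proof.* Let $\zeta_1,\dots,\zeta_d$ be independent and uniform on the unit circle, and let $x_i=\operatorname{sign}\operatorname{Re}\zeta_i$. Then $\mathbb E[\zeta_i\mid x]=(2/\pi)x_i$. So our polynomial equals $\mathbb E[F\mid x]$, where
$$F=\sum_Aa'_A\sqrt{y_A}\prod_{i\in A}\zeta_i,\qquad a'_A=(\pi/2)^{|A|}a_A .$$
By Jensen's inequality it suffices to bound $\mathbb E|F|^{2p}$.

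For an exponent vector $\alpha$, let $\mathcal R_\alpha$ be the set of tuples $(A_1,\dots,A_p)\in\mathcal W^p$ whose indicator vectors sum to $\alpha$. Distinct monomials in $\zeta$ are orthonormal. Expanding $F^p$ and applying Cauchy–Schwarz gives
$$\mathbb E|F|^{2p}=\sum_\alpha\Big|\sum_{\mathcal R_\alpha}\prod_ja'_{A_j}\sqrt{y_{A_j}}\Big|^2\le\sum_\alpha\Big(\sum_{\mathcal R_\alpha}\prod_jy_{A_j}\Big)\Big(\sum_{\mathcal R_\alpha}\prod_j(a'_{A_j})^2\Big).$$
Every set appearing in $\mathcal R_\alpha$ lies in the support of $\alpha$, which has size at most $kp$. So the first factor is at most $\Psi_y(kp)^p$. The second factors sum to $(\sum_A(a'_A)^2)^p$. Finally, $(\pi/2)^2<3$. ∎

### B.2 What a Private Mechanism Learns About One Group

A *random group* of size $t$ is generated as follows. Draw $\theta,g_1,\dots,g_t$ independently from the standard Gaussian measure $\gamma$ on $\mathbb R^d$. The records are $x_r=\operatorname{sign}(\theta+g_r)$, and the hidden center is $z=\operatorname{sign}\theta$. Each coordinate of $x_r$ agrees with that of $z$ with probability $3/4$, independently across coordinates. Hence
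$$\mathbb E[\chi_A(x_r)\chi_A(z)]=2^{-|A|}.\tag{5}$$

Let $\omega$ be the output of an $(\varepsilon,\delta)$-DP mechanism on these records, and let $\nu$ be its unconditional law. Let $f_\omega(\theta)$ be the density of $\omega$ given $\theta$, relative to $\nu$. This is also the posterior density of $\theta$ relative to $\gamma$. There are finitely many possible inputs, so $f_\omega$ is smooth, bounded and Lipschitz in $\theta$.

**Lemma 4.** *Let $L=4\varepsilon t+4$ and $\eta=t\sqrt{2\delta d}$. For every integer $j\ge0$, under the joint law of $(\theta,\omega)$,*
$$\Pr\big[f_\omega(\theta)>2^je^{L^2+2}\big]\le2^{-j}+\eta .$$

*Proof.* Define
$$P(\lambda)=\Pr[f_\omega(\theta)>\lambda],\qquad G(\lambda)=\iint_{f_\omega(\theta)>\lambda}\|\nabla f_\omega(\theta)\|\,d\gamma\,d\nu .$$
We bound $G$ from above by privacy and from below by isoperimetry.

*Upper bound.* Fix $\theta$ and a measurable vector field $a(\omega)$ with $\|a\|\le1$. Differentiating the Gaussian density gives
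$$\int\langle a(\omega),\nabla f_\omega(\theta)\rangle\,d\nu=\sum_{r=1}^t\mathbb E_\theta\langle a(\omega),g_r\rangle .$$
Let $\omega'$ be the output when record $r$ is redrawn. Given $\theta$, it has the same law as $\omega$ and is independent of $g_r$. The pairs $(\omega,g_r)$ and $(\omega',g_r)$ satisfy the $(\varepsilon,\delta)$ inequality in both directions.

Let $Z$ and $Z'$ be $\langle a(\omega),g_r\rangle$ and $\langle a(\omega'),g_r\rangle$, clipped to $[-B,B]$. Integrating tail probabilities gives
$$\mathbb E_\theta Z_+\le e^\varepsilon\mathbb E_\theta Z'_++\delta B,\qquad\mathbb E_\theta Z_-\ge e^{-\varepsilon}\mathbb E_\theta Z'_--\delta B .$$
Also $\mathbb E_\theta Z'_+=\mathbb E_\theta Z'_-\le\mathbb E_\theta\|a\|/\sqrt{2\pi}$, and $e^\varepsilon-e^{-\varepsilon}\le\sqrt{2\pi}\,\varepsilon$. Thus $\mathbb E_\theta Z\le\varepsilon\,\mathbb E_\theta\|a\|+2\delta B$.

Clipping loses at most $\mathbb E(\|g_r\|-B)_+\le d/(4B)$. Taking $B=\sqrt{d/(8\delta)}$ and summing over $r$ yields
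$$\int\langle a,\nabla f_\omega(\theta)\rangle\,d\nu\le\varepsilon t\,\mathbb E_\theta\|a\|+\eta .$$
Now let $a$ be the unit vector along $\nabla f_\omega(\theta)$ wherever this gradient is nonzero and $f_\omega(\theta)>\lambda$, and let $a=0$ elsewhere. Integrating over $\theta$ gives
$$G(\lambda)\le\varepsilon tP(\lambda)+\eta.\tag{6}$$

*Lower bound.* Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Gaussian isoperimetry [23] states that a set of measure $\Phi(-\ell)$ has Gaussian perimeter at least $\varphi(\ell)$. For $\ell\ge0$ we have $\varphi(\ell)\ge\ell\,\Phi(-\ell)$.

Let $u\ge\lambda\ge e^{L^2+2}$. Markov's inequality gives
$$\gamma(f_\omega>u)\le e^{-L^2-2}\le\varphi(L+1)\le\Phi(-L).$$
So the set $\{f_\omega>u\}$ has perimeter at least $L\,\gamma(f_\omega>u)$. By the coarea formula,
$$\int_{f_\omega>\lambda}\|\nabla f_\omega\|\,d\gamma\ge L\int(f_\omega-\lambda)_+\,d\gamma\ge\frac L2\int_{f_\omega>2\lambda}f_\omega\,d\gamma .$$
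Integrating over $\omega$ gives $G(\lambda)\ge(L/2)P(2\lambda)$.

Combining this with (6) gives $P(2\lambda)\le P(\lambda)/2+\eta/2$. Iterating $j$ times proves the lemma. ∎

Define
$$p=\big\lceil(4\varepsilon t+4)^2\big\rceil+2+\lceil\log_22m\rceil,\qquad b_t=kp=O_k(\varepsilon^2t^2+\log2m).$$

**Lemma 5.** *If $\delta\le1/(8dm^2t^2)$, then for all weights $y_A\ge0$,*
$$\sum_{A\in\mathcal W}y_A\,\mathbb E\Big[\mathbb E[\chi_A(z)\mid\omega]^2\Big]\le8\cdot3^k\,\Psi_y(b_t).$$

*Proof.* Here $\eta\le1/(2m)$, so Lemma 4 gives $\Pr[f_\omega(\theta)>e^p]\le1/m$. Write $f_\omega=f^{\rm lo}+f^{\rm hi}$, where $f^{\rm lo}=f_\omega\mathbf 1[f_\omega\le e^p]$.

Since $\int f^{\rm lo}d\gamma\le1$ and $f^{\rm lo}\le e^p$, the $L^{2p/(2p-1)}$ norm of $f^{\rm lo}$ is at most $\sqrt e$. Put $a_A=\sqrt{y_A}\int f^{\rm lo}\chi_A(z)\,d\gamma$. Under $\gamma$ the center $z$ is uniform, so Hölder's inequality and Lemma 3 give
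$$\sum_Aa_A^2=\int f^{\rm lo}\sum_Aa_A\sqrt{y_A}\,\chi_A(z)\,d\gamma\le\Big(e\,3^k\Psi_y(b_t)\sum_Aa_A^2\Big)^{1/2}.$$
Therefore $\sum_Aa_A^2\le e\,3^k\Psi_y(b_t)$ for every $\omega$.

Each integral $\int f^{\rm hi}\chi_A(z)\,d\gamma$ has absolute value at most $\int f^{\rm hi}d\gamma$. This last quantity is at most $1$ and has expectation at most $1/m$. The high parts therefore contribute at most $\sum_Ay_A/m\le\max_Ay_A\le\Psi_y(b_t)$. The inequality $(u+w)^2\le2u^2+2w^2$ combines the two parts. ∎

### B.3 From Small Bias to a Covering

Take $s$ independent random groups of size $t$, with centers $z_1,\dots,z_s$. Let $P_{A,c}$ be the sum of $\chi_A$ over the records in group $c$. For each $A$, fix unit vectors $u_{A,1},\dots,u_{A,s}$ such that $\|\sum_ca_cu_{A,c}\|^2\le\kappa\sum_ca_c^2$ for all real $a_c$. Define
$$S_A=\sum_cP_{A,c}\,u_{A,c}.$$

**Lemma 6.** *Let $\delta\le1/(8dm^2t^2)$. Suppose that an $(\varepsilon,\delta)$-DP mechanism estimates each $S_A$, $A\in\mathcal W$, with squared bias at most $4^{-k-1}st^2$ and error at most $v$. Both quantities may be averaged over the random dataset. Then*
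$$\operatorname{cov}(b_t)\le64\cdot12^k\,\kappa\,(1+\ln m)\Big(1+\frac v{st^2}\Big).$$

*Proof.* Let $\omega=(M_A)_A$ be the output, and let $U_A=\sum_c\chi_A(z_c)u_{A,c}$. Terms from different groups are independent and have mean zero. Together with (5), this gives
$$\mathbb E\langle S_A,U_A\rangle\ge2^{-k}st,\qquad\mathbb E\|U_A\|^2=s,\qquad\mathbb E\|S_A\|^2\le st^2 .$$
Given the dataset, $M_A$ is independent of the centers. The bias assumption and Cauchy–Schwarz therefore give
$$\mathbb E\langle M_A,U_A\rangle\ge2^{-k}st-\sqrt{4^{-k-1}st^2\cdot s}=2^{-k-1}st .$$

Put $\mu_{A,c}=\mathbb E[\chi_A(z_c)\mid\omega]$. Conditioning on $\omega$ replaces $U_A$ by $\sum_c\mu_{A,c}u_{A,c}$ in this inner product. Since $\mathbb E\|M_A\|^2\le2(v+st^2)$, another application of Cauchy–Schwarz yields
$$\frac1s\sum_c\mathbb E\mu_{A,c}^2\ge\frac1{8\cdot4^k\kappa\,(1+v/(st^2))}\quad\text{for every }A\in\mathcal W.\tag{7}$$

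For each $c$, regard the other groups as internal randomness. The mechanism is then an $(\varepsilon,\delta)$-DP function of group $c$, so Lemma 5 applies. Take $y$ to be the indicator of any subfamily $\mathcal W'\subseteq\mathcal W$, average over $c$, and compare with (7). We find that some block of size at most $b_t$ covers at least the fraction
$$\phi=\frac1{64\cdot12^k\kappa\,(1+v/(st^2))}$$
of $\mathcal W'$. Repeatedly choose such a block for the marginals not yet covered. This covers $\mathcal W$ within $(1+\ln m)/\phi$ steps. ∎

### B.4 Proof of Theorem 2

Let $(\beta,v)$ be achievable, with $v\ge\beta$. Set $t=\lceil8^{k+1}\beta/n\rceil\le n$ and $s=\lfloor n/t\rfloor$. Then
$$st^2\ge nt/2\ge4\cdot8^k\beta,\qquad s\le n^2/(8^{k+1}\beta).$$
Fix $n-st$ records arbitrarily, and subtract their known contribution from the output.

*Labels.* Let $h_i=\lfloor|Att_i|/2\rfloor$, or $h_i=s$ if the domain is infinite. Identify $2h_i$ values of attribute $i$ with the pairs in $[h_i]\times\{\pm1\}$. The size assumption gives
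$$\prod_{i\in A}h_i\ge\min(s,N_A/3^k)\ge s .$$
Give each group $c$ an independent uniform label $\ell_c\in\prod_i[h_i]$. The probability that some $\kappa$ groups have the same label on some $A\in\mathcal W$ is at most
$$m\binom s\kappa s^{1-\kappa}\le ms/\kappa!.$$
This is less than $1$ for $\kappa=\lceil\log_2ms\rceil+2$. Fix labels for which no such coincidence occurs.

*Reduction.* Encode a record $x$ of group $c$ by giving attribute $i$ the value $(\ell_{c,i},x_i)$. For a table $Y$ on $A$, define
$$(\Pi_AY)(\ell)=\sum_{\sigma\in\{\pm1\}^A}\chi_A(\sigma)\,Y(\ell,\sigma).$$
Then $\|\Pi_AY\|^2\le2^k\|Y\|^2$. Also $\Pi_Aq_A(D)=S_A$, where $u_{A,c}$ is the basis vector indexed by the restriction of $\ell_c$ to $A$. By the choice of labels, these vectors satisfy the condition of Section B.3 with constant $\kappa$.

The estimates $\Pi_AM_A$ have squared bias at most $2^k\beta\le4^{-k-1}st^2$ and error at most $2^kv$. Since $t\le n$, condition (2) lets us apply Lemma 6. It gives $\operatorname{cov}(b_t)\lesssim v/\beta$.

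Finally, $b(\beta)\ge k$ and $b_t\lesssim b(\beta)$. By Lemma 1,
$$\operatorname{cov}(b(\beta))\lesssim\operatorname{cov}(b_t)\lesssim v/\beta.\qquad∎$$

## C Proof of Theorem 4

Set $t=\lfloor1/\varepsilon\rfloor$ and $s=\lfloor n/t\rfloor$. Then $t\ge1/(2\varepsilon)$ and $st^2\ge n/(4\varepsilon)$. Draw independent uniform records $x_1,\dots,x_s$, and let the dataset contain $t$ copies of each. Pad with fixed records and subtract their contribution. By group privacy, the mechanism is $(1,3t\delta)$-DP as a function of $(x_1,\dots,x_s)$.

Let $\mathsf P_A=\bigotimes_{i\in A}(I-\mathbf 1\mathbf 1^T/|Att_i|)$, the projection of a table onto its highest-order residual. Let $\psi_A(x)$ be $\mathsf P_A$ applied to the table of the single record $x$. For uniform $x$ and $A\ne B$,
$$\mathbb E\psi_A=0,\qquad\mathbb E\psi_A\psi_A^T=\mathsf P_A/N_A,\qquad\mathbb E\psi_A\psi_B^T=0 .$$
Moreover, $\|\psi_A(x)\|^2=p_A:=\prod_{i\in A}(1-1/|Att_i|)$, which lies in $[2^{-k},1]$.

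*Accuracy.* The squared bias is at most $st^2p_A/4$. By Cauchy–Schwarz,
$$\sum_c\mathbb E\langle M_A,\psi_A(x_c)\rangle\ge stp_A-\sqrt{(st^2p_A/4)\,sp_A}\ge2^{-k-1}st .$$
Let $\mu_{A,c}$ be the conditional mean of $\psi_A(x_c)$ given the output and all $x_{c'}$ with $c'\ne c$. Since $x_c$ is independent of the other records,
$$\mathbb E\langle M_A,\psi_A(x_c)\rangle=\mathbb E\Big\langle \mathsf P_AM_A-t\sum_{c'\ne c}\psi_A(x_{c'}),\ \mu_{A,c}\Big\rangle\le(\sqrt{v_A}+t)\sqrt{\mathbb E\|\mu_{A,c}\|^2}.$$
Combining the last two displays gives
$$\frac1s\sum_c\mathbb E\|\mu_{A,c}\|^2\ge\frac{4^{-k-1}t^2}{(\sqrt{v_A}+t)^2}\ge\frac1{32\cdot4^k\varepsilon^2(v_A+\varepsilon^{-2})}.\tag{8}$$

*Privacy.* Fix $c$ and the other records. Let $f$ be the posterior density of $x_c$ given the output, relative to the uniform law. Let $P$ and $Q$ be the probabilities of the event $\{f>6\}$ under the joint law of $x_c$ and the output, and under the product of their marginal laws. Then $Q\le P/6$, while privacy gives $P\le eQ+3t\delta$. Hence $P\le6t\delta$.

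Split $f=f^{\rm lo}+f^{\rm hi}$ at height $6$. The functions $\sqrt{N_A}\langle w,\psi_A(\cdot)\rangle$ are orthonormal as $A$ ranges over $\mathcal W$ and $w$ ranges over an orthonormal basis of the range of $\mathsf P_A$. Bessel's inequality gives
$$\sum_AN_A\big\|\mathbb E_x[f^{\rm lo}\psi_A]\big\|^2\le\mathbb E_x(f^{\rm lo})^2\le6 .$$
For each $A$, the expectation of $\|\mathbb E_x[f^{\rm hi}\psi_A]\|^2$ over the output is at most $P$. Therefore
$$\sum_AN_A\,\mathbb E\|\mu_{A,c}\|^2\le12+12t\delta N\le24 .$$
Averaging over $c$ and applying (8) proves the theorem. ∎

## D Proofs for Binary Attributes

### D.1 Proof of Theorem 5

Suppose that a mechanism has average squared bias at most $\beta$ and average error at most $v$, with $v\ge\beta$. Let $L$ be a power of two with $d/(4j)<L\le d/(2j)$. Reserve $j$ disjoint sets of $L$ *label* attributes, and $d'=\lceil d/2\rceil$ *data* attributes. Hold any remaining attributes constant.

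Set $t=\lceil C_k\beta/n\rceil\le n$ and $s=\lfloor n/t\rfloor$. Then $st^2\ge C_k\beta/2$ and $s\le d^j/C_k\le L^j$. Generate $s$ random groups on the data attributes, padding as before. Give the groups distinct indices $(c_1,\dots,c_j)\in[L]^j$. On the $a$-th label set, every record of group $c$ carries row $c_a$ of an $L\times L$ Hadamard matrix.

Let $A$ be a set of $k-j$ data attributes. Let $J$ range over the $L^j$ ways to choose one attribute from each label set. Collect the sums of $\chi_{A\cup J}$ over the dataset into a vector indexed by $J$, and scale it by $L^{-j/2}$. The result is $S_A=\sum_cP_{A,c}u_c$. Here the $u_c$ are normalized tensor products of Hadamard rows, so they are orthonormal and $\kappa=1$.

The tables $A\cup J$ form at least a $(4k)^{-k}$ fraction of the workload. Reading a parity from a table multiplies squared bias and error by at most $2^k$. Averaged over $A$ and the random dataset, the estimates of $S_A$ therefore have squared bias at most $(8k)^k\beta$ and error at most $(8k)^kv$.

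By Markov's inequality, at least half of the sets $A$ satisfy both bounds up to a factor of $4$. Since $4(8k)^k\beta\le4^{-k-1}st^2$, Lemma 6 applies to this family. Counting shows that its covering number at block size $b_t$ is at least $\frac12(d'/b_t)^{k-j}$. Since $b_t\lesssim b(\beta)$, we conclude that
$$v/\beta\gtrsim(d/b(\beta))^{k-j}=(\beta^*/\beta)^{2(k-j)}.\qquad∎$$

### D.2 Proof of Theorem 6

**Lower bound.** Put $\beta_1=n^2/d$. Since $\varepsilon n\ge d$, we have $\beta_1\ge n/\varepsilon$. The assumed range also forces $d\ge K^2$, so $\beta_1\le n^2/C_2$ when $K$ is large enough. By definition $\bar V(\beta)\ge\beta$.

For $\beta\ge\beta_1$, Theorem 5 with $j=1$ gives $\bar V(\beta)\gtrsim dn^2/(\varepsilon^2\beta)$. For $\beta<\beta_1$,
$$\max\{\beta_1,\bar V(\beta)\}\ge\bar V(\beta_1)\gtrsim d^2/\varepsilon^2 .$$
Because $\beta_1\le d^2/(\varepsilon^2K^2)$, a large enough $K$ forces $\bar V(\beta)\gtrsim d^2/\varepsilon^2$.

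**Upper bound.** The Gaussian mechanism is unbiased and has error $\lesssim d^2/\varepsilon^2$. This handles $\beta<\beta_1$, so assume $\beta\ge\beta_1$.

A two-way table is a linear function of $n$, two one-way sums $\sum_xx_i$, and one pair sum $\sum_xx_ix_{i'}$. Its squared error is a quarter of the sum of their squared errors. Release the one-way sums by the Gaussian mechanism with half of the budget. Each is unbiased, with variance $\lesssim d/\varepsilon^2\le dn^2/(\varepsilon^2\beta)$.

For the pair sums, define
$$\Sigma=\frac1{nd}\sum_{x\in D}xx^T,\qquad\lambda=\frac\beta{n^2},\qquad F=\Sigma(\Sigma+\lambda I)^{-1/2},\qquad r=\Big\lceil\frac{\varepsilon^2\beta}d\Big\rceil,\qquad\sigma^2=\frac{Cr\Lambda^2}{\varepsilon^2\beta}.$$
Since $\varepsilon^2\beta/d\ge1$, we have $d\sigma^2\lesssim1$. Draw independent $d\times r$ standard Gaussian matrices $G$ and $Z$, and compute
$$Y=FG+\sigma Z,\qquad\hat\Sigma=\frac1rYY^T-\sigma^2I .$$
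Estimate the pair sums by the entries of $nd\,\hat\Sigma$. This takes polynomial time.

*Privacy.* The function $f(a)=a/\sqrt{a+\lambda}$ is $\lambda^{-1/2}$-Lipschitz on $[0,\infty)$. If $\Sigma$ and $\Sigma'$ have orthonormal eigenpairs $(a_i,w_i)$ and $(a'_l,w'_l)$, then
$$\|f(\Sigma)-f(\Sigma')\|_F^2=\sum_{i,l}\big(f(a_i)-f(a'_l)\big)^2\langle w_i,w'_l\rangle^2\le\|\Sigma-\Sigma'\|_F^2/\lambda .$$
Neighboring datasets have $\|\Sigma-\Sigma'\|_F\le\sqrt2/n$, so $\|F-F'\|_F^2\le2/\beta$.

Fix a pair of neighbors. By Gaussian concentration, $\|(F-F')G\|_F^2=O(r\Lambda/\beta)$ except with probability $\delta/4$. For each such $G$, adding $\sigma Z$ makes the two outputs $(\varepsilon/2,\delta/4)$-indistinguishable. Hence $Y$ is $(\varepsilon/2,\delta/2)$-DP.

*Bias.* We have $\mathbb E\hat\Sigma=F^2$ and $\operatorname{tr}\Sigma=1$. Therefore
$$\|F^2-\Sigma\|_F^2=\sum_i\Big(\frac{a_i\lambda}{a_i+\lambda}\Big)^2\le\sum_i\frac{a_i\lambda}4=\frac\lambda4 .$$

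*Variance.* The columns of $Y$ are independent with law $N(0,H)$, where $H=F^2+\sigma^2I$. Hence
$$\mathbb E\|\hat\Sigma-F^2\|_F^2=\frac{(\operatorname{tr}H)^2+\|H\|_F^2}r\le\frac{2(1+d\sigma^2)^2}r\lesssim\frac d{\varepsilon^2\beta}.$$

A symmetric error matrix $\Delta$ in $\Sigma$ produces an average squared error of at most $2n^2\|\Delta\|_F^2$ in the pair sums. The tables therefore have average squared bias at most $\beta$ and average error $\lesssim\beta+dn^2/(\varepsilon^2\beta)$. ∎
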